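# Limiting Backfiring by Blurring Labels: The Sharp Price of Quadratic Concept Erasure

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic LEACE (QLEACE) gives all classes the same mean and covariance with the smallest possible mean squared edit. To do so it reads the class label, and it can write nearly the whole label into the higher-order statistics of its output. We show that this leak can be capped at any level while keeping the erasure exact. For $k$ classes and any $\varepsilon>0$, we construct a quadratic eraser that injects at most $\varepsilon$ nats and costs at most $1+2(k-1)/\varepsilon$ times the QLEACE optimum. It depends only on the class probabilities, means and covariances, and the factor is independent of the dimension, the conditioning and the class probabilities.

We also determine the optimal factor. For every choice of class probabilities, its worst-case value is $(1+o(1))(k-1)/(2\varepsilon)$ as $\varepsilon\to0$, even for nonlinear erasers that know the whole distribution. A single semidefinite program attains this leading constant.

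## 1 Introduction

A concept eraser should not make its target easier to recover. Label-free erasers such as LEACE (Belrose et al., 2023) meet this requirement by the data processing inequality. Erasers that read the label can make smaller edits, but lose this protection, as was already noted for linear erasure (EleutherAI, a).

Quirke and Belrose (2025) derived the least-squares optimal quadratic eraser, QLEACE, which applies a different affine map to each class. They also found that some networks reach a lower loss on its output than on the unedited data, an effect they named **backfiring**. Their optimality theorem places no limit on this effect, and their label-free variant erases only part of the quadratic information.

Other work treats neighboring problems. Singh et al. (2024) match two moments using class-dependent maps, and Avitan et al. (2026) reduce covariance differences with a low-rank projection. Optimal label-free maps have been studied for linear erasure (EleutherAI, b) and for fair regression (Divol and Gaucher, 2024). Basu Roy Chowdhury et al. (2025) study the limits of full independence, and Mozannar et al. (2020) train fair predictors from privatized attributes. We know of no earlier result that bounds both the information injected by an exact quadratic eraser and its cost relative to QLEACE.

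In this work we prove such a bound and show that it is sharp. Let $t=(k-1)/(2\varepsilon)$, and let $\Lambda$ be the reciprocal of the smallest class probability. Let $P$ be the worst-case factor by which a cap of $\varepsilon$ nats raises the cost of quadratic erasure. We show that

$$t-3\sqrt{\Lambda t}\;\le\;P\;\le\;t+\min\Big\{\frac t4,\frac\Lambda2\Big\}+\frac52 .$$

Our eraser sees the label only through unbiased noisy copies, a device borrowed from local privacy (Duchi et al., 2018). Feeding such a copy to QLEACE is not enough. The noise changes different class covariances by different amounts, and the map fitted to one class can stretch another class arbitrarily far. We therefore move in small steps, refit after each one, and use additive noise to keep the maps bounded. A potential function whose first-order change cancels controls the total cost.

## 2 Erasing Moments under an Information Budget

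Let $X\in\mathbb R^d$ be square integrable, and let $Z\in\{1,\dots,k\}$ be its label, which we identify with a one-hot vector. Assume $k\ge2$, and put $\lambda_i=\mathbb P(Z=i)>0$ and $\Lambda=1/\min_i\lambda_i\ge2$. As in the QLEACE theorem, the class covariances of $X$ are nonsingular. Information is measured in nats, and throughout

$$t=\frac{k-1}{2\varepsilon}.$$

**Definition 2.1 (Guardedness, Distortion and Injection).** A square-integrable random vector is **guarded** if its mean and covariance given $Z=i$ do not depend on $i$. An **eraser** is any randomized map from $(X,Z)$ to a square-integrable $X'\in\mathbb R^d$. Its **distortion** is $D(X')=\mathbb E\|X'-X\|^2$, and its **injection** is $I(X';Z)-I(X;Z)$. For square-integrable $V$, let

$$C(V)=\inf\{\mathbb E\|V-Y\|^2: Y\text{ guarded}\},$$

where $Y$ may use additional randomness.

On a guarded vector, no quadratic predictor beats the best constant under a convex loss (Quirke and Belrose, 2025, Theorem 2.2). The cost of QLEACE is $C(X)$.

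The injection of QLEACE can be nearly maximal. In class $i$, let $X$ be a random sign with probability $p_i$ and zero otherwise, where the $p_i$ are distinct. QLEACE multiplies $X$ by a factor proportional to $p_i^{-1/2}$, so every nonzero output identifies the class. As all $p_i\to1$, the injection tends to $H(Z)$.

**Definition 2.2 (Blurred Eraser).** An eraser is **$\varepsilon$-blurred** if $X'=A(W)X+b(W)$, where $W$ is independent of $X$ given $Z$, $I(W;Z)\le\varepsilon$, and $A(W)$ and $b(W)$ are square integrable.

For such an eraser, the first two class moments of $(X,X')$ are determined by those of $X$. Its guardedness and distortion are therefore the same for all distributions with the same class probabilities, means and covariances.

**Proposition 2.3 (Blurring Limits Backfiring).** *An $\varepsilon$-blurred eraser injects at most $\varepsilon$. If a family of classifiers is closed under affine changes of the input, its best accuracy on $X'$ exceeds its best accuracy on $X$ by at most $\sqrt{\varepsilon/2}$.*

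*Proof.* Conditional independence gives $I(W;Z\mid X)\le I(W;X,Z)=I(W;Z)$. Hence $I(X';Z)\le I(X,W;Z)\le I(X;Z)+\varepsilon$. By Pinsker's inequality, replacing $W$ by a copy independent of $(X,Z)$ changes the law of $(X,Z,W)$ by at most $\sqrt{\varepsilon/2}$ in total variation. After this replacement, any classifier of $X'$ from the family is a random mixture of classifiers of $X$ from the family. ∎

The second statement covers multilayer perceptrons of any fixed size. It is informative even when $X$ determines $Z$.

### 2.1 The Price of Limiting Injection

We begin with a lower bound that holds for every eraser, blurred or not.

**Theorem 2.4 (Lower Bound).** *For all class probabilities $\lambda$, all $\varepsilon>0$ and all $d\ge k+1$, there is an $X$ with nonsingular class covariances and $C(X)>0$ such that every guarded $X'$ with injection at most $\varepsilon$ satisfies*

$$D(X')\ge\big(t-3\sqrt{\Lambda t}\big)\,C(X).$$

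*Proof.* See Appendix A.1. ∎

### 2.2 Blurred Quadratic LEACE

We use the QLEACE theorem in the following form.

**Lemma 2.5 (QLEACE).** *Let $V$ have class means $m_i$ and nonsingular class covariances $\Sigma_i$. Then*

$$C(V)=\min_{m,\;S\succ0}\sum_i\lambda_i\Big(\|m_i-m\|^2+\operatorname{tr}\big[\Sigma_i+S-2(S^{1/2}\Sigma_iS^{1/2})^{1/2}\big]\Big).\tag{1}$$

*The minimum is attained at $m=\sum_i\lambda_im_i$ and the unique $S\succ0$ with $S=\sum_i\lambda_i(S^{1/2}\Sigma_iS^{1/2})^{1/2}$. For these values, put*

$$T_i(x)=A_i(x-m_i)+m,\qquad A_i=S^{1/2}(S^{1/2}\Sigma_iS^{1/2})^{-1/2}S^{1/2}.$$

*Then $T_Z(V)$ is guarded, $C(V)=\mathbb E\|V-T_Z(V)\|^2$, and $\sum_i\lambda_iT_i^{-1}$ is the identity map.*

*Proof.* See Quirke and Belrose (2025, Theorem 2.6). Their formula for $A_i$ agrees with ours, since both give the positive definite solution of $A\Sigma_iA=S$. The last assertion holds because the equation for $S$ is equivalent to $\sum_i\lambda_iA_i^{-1}=I$. ∎

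Call a random variable *fresh* if, given $Z$, it is independent of $X$ and of all variables drawn earlier. Fresh variables satisfy $I(W_1,\dots,W_n;Z)\le\sum_jI(W_j;Z)$, so information budgets add.

**Lemma 2.6 (Two Ways to Read the Label).**

*(a) Let $G\sim\mathcal N(0,\operatorname{diag}\lambda-\lambda\lambda^{\mathsf T})$ be independent of everything else. Then $I(Z+\sigma G;Z)<(k-1)/(2\sigma^2)$. Moreover $\sum_jG_j=0$, and for fixed vectors $v_j$,*

$$\mathbb E\Big\|\sum_jG_jv_j\Big\|^2\le\sum_j\lambda_j\|v_j\|^2.\tag{2}$$

*(b) Given vectors $b_i$, matrices $R_i\succeq0$ and $\pi\in(0,1]$, there is a fresh $N$ with class means $b_i$, class covariances $R_i+(\pi^{-1}-1)b_ib_i^{\mathsf T}$, and $I(N;Z)\le\pi H(Z)$.*

*Proof.* (a) The vectors $Z$ and $G$ have the same covariance, of rank $k-1$. The Gaussian maximum entropy bound on their common support directions gives $I\le\frac{k-1}2\log(1+\sigma^{-2})$. The sum $\sum_jG_j$ has variance zero, and the left side of (2) equals $\sum_j\lambda_j\|v_j\|^2-\|\sum_j\lambda_jv_j\|^2$.

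(b) Toss an independent coin of bias $\pi$. On heads, draw $N\sim\mathcal N(b_Z/\pi,R_Z/\pi)$. On tails, set $N=0$. ∎

When all $b_i=0$, the first two moments in (b) do not depend on $\pi$. We can therefore enlarge class covariances using arbitrarily little information. This lets us avoid maps that stretch strongly.

For $s>0$, define the potential

$$\Phi_s(X')=(s+2)\Big(C(X')+\frac{D(X')}s\Big).$$

It combines the cost of the erasure that remains with the distortion already incurred.

**Lemma 2.7 (Bounded Maps).** *Let $X'$ be $\varepsilon'$-blurred and let $s,\eta>0$. There is an $(\varepsilon'+\eta)$-blurred $\tilde X$ with nonsingular class covariances and $\Phi_s(\tilde X)\le\Phi_s(X')+\eta$, whose QLEACE matrices satisfy $A_i\preceq(1+1/s)I$ for all $i$.*

*Proof.* First add independent isotropic Gaussian noise to make the class covariances nonsingular. This does not increase $C$, since the same noise can be added to any guarded $Y$. If its variance is small enough, $\Phi_s$ increases by at most $\eta$.

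Next add the noise of Lemma 2.6(b), with $b_i=0$ and $\pi H(Z)\le\eta$. This increases $D$ by $\sum_i\lambda_i\operatorname{tr}R_i$. Since $\sqrt C$ is 1-Lipschitz in $L^2$, the resulting potential is continuous in $R_1,\dots,R_k\succeq0$. It is also coercive, so it has a minimizer. Let $\tilde X$ be the corresponding vector.

For a unit vector $v$, replace $R_i$ by $R_i+hvv^{\mathsf T}$ with $h>0$, and hold $m$ and $S$ fixed in (1). The gradient of $2\operatorname{tr}(S^{1/2}\Sigma_iS^{1/2})^{1/2}$ in $\Sigma_i$ is $A_i$. So $C+D/s$ changes by at most

$$\lambda_ih\,\big(1-v^{\mathsf T}A_iv+1/s\big)+o(h).$$

Minimality forces $v^{\mathsf T}A_iv\le1+1/s$. ∎

The next lemma is the main step. Write

$$L=1+\frac1s,\qquad\rho(s)=\frac{s+2}s\,L^2\Big(1+L\min\Big\{\frac14,\frac\Lambda s\Big\}\Big).$$

**Lemma 2.8 (One Blurred Step).** *For $0<s_0<s_1$ there is a constant $K$ such that the following holds for all $s\in[s_0,s_1]$ and $\delta\in(0,1]$. Let $X'$ be $\varepsilon'$-blurred, with nonsingular class covariances and QLEACE matrices $A_i\preceq LI$. Then there is an $\varepsilon''$-blurred $X''$ with*

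$$\varepsilon''=\varepsilon'+\frac{(k-1)\rho(s)\,\delta}{2(s+2)},\qquad\Phi_{s+(s+2)\delta}(X'')\le(1+K\delta^2)\,\Phi_s(X').$$

*Proof.* Let $T_j$ be the QLEACE maps of $X'$ and let $u_j(x)=x-T_j(x)$. Put

$$Y=T_Z(X'),\qquad e=X'-Y=u_Z(X'),\qquad\Delta=X'-X,$$

and write $c=\mathbb E\|e\|^2=C(X')$, $D=\mathbb E\|\Delta\|^2$ and $p=\mathbb E\langle e,\Delta\rangle$. Set

$$\kappa=s+2,\qquad\beta=\frac\kappa s,\qquad w=\frac{L^2}s\min\Big\{\frac14,\frac\Lambda s\Big\}.$$

Then $\Phi_s(X')=\kappa c+\beta D$. Since $\kappa+\beta=\beta sL$, we also have

$$\rho=\beta L^2+(\kappa+\beta)w.\tag{3}$$

Draw a fresh $W=Z+\sigma G$ with $\sigma^2=\kappa/(\rho\delta)$, and define

$$X''=X'-\delta\sum_jW_ju_j(X')+\frac\delta s\,\Delta.\tag{4}$$

This is affine in $X$, and Lemma 2.6(a) gives the stated information budget.

*The spread of the maps.* We claim that

$$\sum_j\lambda_j(LI-A_j)^2\preceq wI.\tag{5}$$

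Let $Q_j=A_j^{-1}-L^{-1}I\succeq0$. Lemma 2.5 gives $\sum_j\lambda_jQ_j=I/(sL)$, and so $Q_j\preceq\Lambda I/(sL)$. The matrices $A_j$ and $Q_j$ commute, and $LI-A_j=LA_jQ_j$. Therefore

$$(LI-A_j)^2=LA_j(LI-A_j)Q_j\preceq\frac{L^3}4Q_j,\qquad(LI-A_j)^2\preceq L^4Q_j^2\preceq\frac{\Lambda L^3}sQ_j.$$

Averaging each inequality over $j$ proves (5). Since $\sum_jG_j=0$, we have $\sum_jG_j(I-A_j)=\sum_jG_j(LI-A_j)$. Thus (2) and (5) give

$$\mathbb E\Big\|\sum_jG_j(I-A_j)e\Big\|^2\le wc.\tag{6}$$

*The remaining cost.* The vector $Y''=Y-\delta\sigma\sum_jG_ju_j(Y)$ is guarded, because it is the image of $Y$ under an independent random affine map. We have $u_j(X')-u_j(Y)=(I-A_j)e$, so

$$X''-Y''=(1-\delta)e+\frac\delta s\Delta-\delta\sigma\sum_jG_j(I-A_j)e.$$

By (6),

$$C(X'')\le\mathbb E\Big\|(1-\delta)e+\frac\delta s\Delta\Big\|^2+\delta^2\sigma^2wc.\tag{7}$$

*The distortion.* Every quadratic function of $Y$ has the same expectation in all classes. This has two consequences. First, for every affine $f$,

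$$\mathbb E\langle f(Y),e\rangle=\mathbb E\Big\langle f(Y),\sum_i\lambda_i\big(T_i^{-1}(Y)-Y\big)\Big\rangle=0.$$

Second, since $u_Z(Y)=T_Z(X')-T_Z(Y)=A_Ze$,

$$\sum_j\lambda_j\mathbb E\|u_j(Y)\|^2=\mathbb E\|u_Z(Y)\|^2\le L^2c.$$

Now write $\sum_jG_ju_j(X')=\sum_jG_ju_j(Y)+\sum_jG_j(I-A_j)e$. The two terms are orthogonal in $L^2$ by the first consequence. Their squared norms are at most $L^2c$ and $wc$, by the second consequence, (2) and (6). Hence

$$D(X'')\le\mathbb E\Big\|\Big(1+\frac\delta s\Big)\Delta-\delta e\Big\|^2+\delta^2\sigma^2(L^2+w)c.\tag{8}$$

*The potential.* At the new parameter $s+\kappa\delta$, the weight of $C$ is $\kappa(1+\delta)$ and the weight of $D$ is $\beta-2\kappa\delta/s^2+O(\delta^2)$. Insert (7) and (8), using $\delta^2\sigma^2=\delta\kappa/\rho$. The constant term is $\Phi_s(X')$, and the coefficient of $\delta$ is

$$\kappa c-\frac{2\kappa}{s^2}D+\kappa\Big(\frac{2p}s-2c\Big)+\beta\Big(\frac{2D}s-2p\Big)+\frac\kappa\rho\big(\kappa w+\beta(L^2+w)\big)c.$$

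The terms in $p$ and $D$ cancel because $\beta=\kappa/s$. The terms in $c$ cancel by (3). Finally, $2|p|\le c+D\le\Phi_s(X')$, so the remainder is at most $K\delta^2\Phi_s(X')$, uniformly for $s\in[s_0,s_1]$. ∎

**Theorem 2.9 (Blurred Quadratic LEACE).** *For every $\varepsilon>0$ there is an $\varepsilon$-blurred eraser whose output $X'$ is guarded and satisfies*

$$D(X')\le\Big(t+\min\Big\{\frac t4,\frac\Lambda2\Big\}+\frac52\Big)C(X).\tag{9}$$

*It can be chosen to satisfy also*

$$D(X')\le\Big(1+\frac{2(k-1)}\varepsilon\Big)C(X),\tag{10}$$

*and to coincide with QLEACE when $\varepsilon\ge H(Z)$.*

*Proof.* If $\varepsilon\ge H(Z)$, take $W=Z$ and use QLEACE. If $C(X)=0$, take $X'=X$. In the remaining case $\varepsilon<\log k\le(k-1)\log2$, so $t>0.7$. Then $5t/4+5/2\le1+4t$, and (10) follows from (9). To prove (9), set

$$s_0=t+\min\{t/4,\Lambda/2\}+0.4.$$

We first show that

$$\varepsilon_0:=\frac{k-1}2\int_{s_0}^\infty\frac{\rho(s)}{(s+2)^2}\,ds<\varepsilon.\tag{11}$$

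The integrand equals

$$\frac1{s^2}\Big(1+\frac1{s(s+2)}\Big)\Big(1+L\min\Big\{\frac14,\frac\Lambda s\Big\}\Big).$$

Using the first entry of the minimum, for $s>0.35$ it is at most

$$\frac5{4s^2}\Big(1+\frac1{2s}\Big)\Big(1+\frac1{5s}\Big)\le\frac5{4s^2}\Big(1+\frac{0.35}s\Big)^2\le\frac{5/4}{(s-0.35)^2}.$$

Using the second entry, for $s>a:=\Lambda/2+1/4$ it is at most

$$\frac1{s^2}\Big(1+\frac{\Lambda+1/2}s+\frac{3\Lambda}{2s^2}+\frac\Lambda{2s^3}\Big)\le\frac1{s^2}\Big(1+\frac{2a}s+\frac{3a^2}{s^2}+\frac{4a^3}{s^3}\Big)\le\frac1{(s-a)^2},$$

where we used $a^2\ge\Lambda/2$ and $a\ge1$. Apply the first bound if $t/4\le\Lambda/2$, and the second otherwise. In both cases the integral is less than $1/t$, which proves (11).

Fix $\varepsilon_1\in(\varepsilon_0,\varepsilon)$ and any $s_1>s_0$. Split $[s_0,s_1]$ into $n$ intervals of length $h$. Start from $X$, whose potential is $\Phi_{s_0}(X)=(s_0+2)C(X)$. At each left endpoint $s$, apply Lemma 2.7 with $\eta=n^{-2}$, and then Lemma 2.8 with $\delta=h/(s+2)$.

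As $n\to\infty$, the product of the factors $1+K\delta^2$ tends to one, and the additive errors sum to $o(1)$. The information budgets from Lemma 2.8 form a Riemann sum for the part of (11) over $[s_0,s_1]$. For large $n$ we thus obtain an $\varepsilon_1$-blurred $X'$ with $\Phi_{s_1}(X')\le(s_0+2.05)C(X)$. In particular,

$$D(X')\le(s_0+2.05)\,C(X),\qquad C(X')\le\frac{s_0+2.05}{s_1+2}\,C(X).$$

It remains to make the erasure exact. As $s_1\to\infty$, these vectors stay bounded in $L^2$, and their distance to the guarded vectors tends to zero. So the differences between their class means $m_i'$, and between their class covariances, tend to zero. Fix $\pi\in(0,1]$ with $2\pi H(Z)\le\varepsilon-\varepsilon_1$, and add the noise of Lemma 2.6(b) twice.

1. Take $b_i=m_1'-m_i'$ and $R_i=0$. The means become equal, and the new covariances $\Sigma_i'$ satisfy $\theta:=\max_i\|\Sigma_i'-\Sigma_1'\|_{\mathrm{op}}\to0$.
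2. Take $b_i=0$ and $R_i=\Sigma_1'+\theta I-\Sigma_i'\succeq0$. The covariances become equal too.

The result is guarded and $\varepsilon$-blurred. Since $\pi$ is fixed, both corrections tend to zero in $L^2$. For a large enough finite $s_1$, the distortion is therefore at most $(s_0+2.1)C(X)$, which is (9). ∎

Theorems 2.4 and 2.9, with Proposition 2.3, determine the optimal factor.

**Corollary 2.10 (Sharp Price).** *Let $P(\lambda,\varepsilon)$ be the supremum, over all $d$ and all $X$ with class probabilities $\lambda$ and $C(X)>0$, of*

$$\inf\{D(X')/C(X): X'\text{ is guarded and injects at most }\varepsilon\}.$$

*For every $\lambda$,*

$$\lim_{\varepsilon\to0}\varepsilon P(\lambda,\varepsilon)=\frac{k-1}2 .$$

*For equally likely classes we have $\Lambda/t\le4\varepsilon$, so $P/t\to1$ uniformly in $k$.*

### 2.3 One-Step Blurred Quadratic LEACE

The eraser of Theorem 2.9 refits QLEACE many times. If we accept a larger additive term, one convex program is enough.

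Let $W=Z+\sqrt t\,G$. For affine maps $F_1,\dots,F_k$, write $F_W=\sum_jW_jF_j$. Over these maps, a vector $m$ and a symmetric matrix $S$, consider

$$\begin{aligned}\text{minimize}\quad&\operatorname{tr}S-2\,\mathbb E\langle F_Z(X),X\rangle+\mathbb E\|X\|^2\\\text{subject to}\quad&\mathbb E[F_i(X)\mid Z=i]=m,\qquad\mathbb E[F_W(X)F_W(X)^{\mathsf T}\mid Z=i]\preceq S\qquad(1\le i\le k).\end{aligned}\tag{12}$$

Each second moment has the form $\Theta_i\Theta_i^{\mathsf T}$, with $\Theta_i$ linear in the coefficients of the maps. By Schur complements, (12) is a semidefinite program of size polynomial in $k$ and $d$.

Given a feasible point, let $R_i$ be the slack in the $i$th matrix constraint. Output $F_W(X)+N$, with $N$ from Lemma 2.6(b) and $b_i=0$. Every class then has mean $m$ and second moment $S$, and the distortion equals the objective. Since $I(W;Z)<\varepsilon$, the eraser is $\varepsilon$-blurred for small enough $\pi$.

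**Theorem 2.11 (One-Step Erasure).** *Program (12) has a feasible point with objective at most $(t+1+4\Lambda)\,C(X)$.*

*Proof.* See Appendix A.2. ∎

## 3 Comparisons

**Linear Erasure.** The smallest edit that equalizes the means adds $b_Z=\mathbb EX-\mathbb E[X\mid Z]$. Lemma 2.6(b) equalizes them within a budget of $\varepsilon$, at $\max\{1,H(Z)/\varepsilon\}$ times that cost. For small $\varepsilon$, erasing one moment therefore has price at most $(\log k)/\varepsilon$. Erasing two has price asymptotic to $(k-1)/(2\varepsilon)$, so the dependence on $k$ is exponentially larger.

**QLEACE with Isotropic Noise.** Add $\mathcal N(0,vI)$ to the QLEACE output, with $v=C(X)/(2\varepsilon)$. Comparing with the label-free law $\mathcal N(X,vI)$ shows that $I(X';Z\mid X)\le\varepsilon$. The cost factor is $1+d/(2\varepsilon)$, and Theorem 2.9 replaces $d$ by $k-1$ in the leading term. For CIFAR-10, with $d=3072$ and ten equally likely classes, the factor at $\varepsilon=0.1$ falls from $15361$ to $52.5$.

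**Label-Free Erasure.** A label-free eraser injects nothing. Letting $\varepsilon\to0$ in Theorem 2.4 shows that no exact method with zero injection can always stay within a fixed multiple of the QLEACE cost. A positive budget is necessary for a guarantee of this kind.

## 4 Conclusion

Exact quadratic erasure is compatible with any positive cap on injected information, and the worst-case price of the cap is asymptotic to $(k-1)/(2\varepsilon)$. Our lower bound is informative only when $t>9\Lambda$. For a bound that holds uniformly over class probabilities, we leave open where the best coefficient of $t$ lies between $1$ and $5/4$.

These results concern population moments, and we have run no experiments. The noise of Lemma 2.6(b) is rare but large, so edited images need not stay in the valid pixel range.

## Impact Statement

An eraser that reads a sensitive attribute may disclose it, and our results limit that added disclosure on average. They do not remove higher-order information already present in the data. Nor do they give differential privacy, since a small fraction of the outputs may reveal their labels.

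## A Deferred proofs

### A.1 Lower Bound

*Proof of Theorem 2.4.* Put $\eta=\sqrt{\Lambda/t}$. The claimed factor is $t(1-3\eta)$, so we may assume $\eta\le1/3$. Set

$$p=1-\eta,\qquad\tau=\frac2{3tp}.$$

Then $\tau\le1/t$, which gives $\tau\Lambda\le\eta^2$ and $\tau\le\eta/6$. For $1\le a\le k$, define $f_a=\mathbf 1\{Z=a\}/\lambda_a-1$. These variables satisfy

$$-1\le f_a\le\Lambda,\qquad\mathbb Ef_a=0,\qquad\sum_a\lambda_a\mathbb Ef_a^2=k-1.$$

*The distribution.* Given $Z$, let $B_1,\dots,B_k$ be independent bits with means $p(1+\tau f_a)\in(0,1)$. Choose distinct numbers $c_b\in(0,1)$ for $b\in\{0,1\}^k$. With independent random signs $\xi_0,\dots,\xi_{k+1}$, put

$$X_a=\sqrt{\lambda_a}\,B_a\xi_a\quad(a\le k),\qquad X_{k+1}=M\xi_{k+1}\sqrt{1+\xi_0c_B},$$

where $M$ is a large constant chosen below. Any further coordinates are independent standard Gaussians. The purpose of $X_{k+1}$ is to stop an eraser from cheaply hiding $B$.

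All class means vanish, and all class covariances are diagonal and nonsingular. Coordinate $k+1$ has variance $M^2$ in every class. The first $k$ variances depend on the class, so $C(X)>0$. Dividing each of these coordinates by $\sqrt{1+\tau f_a}$ gives a guarded vector, and hence

$$C(X)\le p\sum_a\lambda_a\mathbb E\big(\sqrt{1+\tau f_a}-1\big)^2\le\frac{p\tau^2(k-1)}{4(1-\tau)}=\frac{k-1}{9t^2p(1-\tau)}.\tag{13}$$

Bounding relative entropy by the $\chi^2$ divergence for each bit gives

$$I(X;Z)\le I(B;Z)\le\sum_a\frac{p^2\tau^2\,\mathbb Ef_a^2}{p(1-p)}\le\frac{p\tau^2\Lambda(k-1)}\eta\le\frac43\eta\varepsilon.\tag{14}$$

*The information available to the eraser.* Let $X'$ be guarded with injection at most $\varepsilon$. We will show that

$$D(X')\ge\frac{k-1}{9t}\Big(1-\frac{11\eta}6\Big).\tag{15}$$

We may assume $D(X')\le(k-1)/(9t)$. Values of $X_{k+1}$ that belong to different $B$ are at least $\gamma M$ apart, for some $\gamma>0$ independent of $M$. By Markov's inequality, rounding $X'_{k+1}$ to the nearest such value recovers $B$ with error probability at most $4D(X')/(\gamma M)^2$. By Fano's inequality, we can fix $M$, independently of $X'$, so that $H(B\mid X')\le\eta\varepsilon/2$. Together with (14), this gives

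$$I(B,X';Z)\le I(X';Z)+H(B\mid X')\le\Big(1+\frac{11\eta}6\Big)\varepsilon.\tag{16}$$

*The distortion.* Define

$$x_a=\frac{\mathbb P(Z=a\mid B,X')}{\lambda_a},\qquad h_a=\frac{x_a-1}3=\frac13\,\mathbb E[f_a\mid B,X']\ge-\frac13.$$

Guardedness gives $\mathbb E[h_a(X_a')^2]=\frac13\mathbb E[f_a(X_a')^2]=0$. For real $x,y$ and $h>-1$, minimizing over $y$ shows that

$$(y-x)^2+hy^2\ge x^2\Big(h-\frac{h^2}{1+h}\Big).$$

Apply this to each coordinate $a\le k$, using $X_a^2=\lambda_aB_a\le\lambda_a$:

$$D(X')\ge\sum_a\lambda_a\mathbb E[B_ah_a]-\sum_a\lambda_a\mathbb E\frac{h_a^2}{1+h_a}.\tag{17}$$

We have $\mathbb E[B_ah_a]=\frac13\mathbb E[B_af_a]=\frac13p\tau\,\mathbb Ef_a^2$. So the first sum in (17) equals $2(k-1)/(9t)$.

For the second sum we use the classical inequality behind Pinsker's bound. Taylor's formula, followed by Jensen's inequality for the density $2(1-\theta)$ on $[0,1]$, gives for $x\ge0$

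$$x\log x-x+1=\int_0^1\frac{(1-\theta)(x-1)^2}{1+\theta(x-1)}\,d\theta\ge\frac{(x-1)^2}{2\big(1+(x-1)/3\big)}.$$

It follows that

$$\sum_a\lambda_a\mathbb E\frac{h_a^2}{1+h_a}\le\frac29\sum_a\lambda_a\mathbb E[x_a\log x_a-x_a+1]=\frac29\,I(B,X';Z).$$

Substituting this and (16) into (17), with $\varepsilon=(k-1)/(2t)$, proves (15). Finally, (13) and (15) yield

$$\frac{D(X')}{C(X)}\ge t(1-\eta)\Big(1-\frac\eta6\Big)\Big(1-\frac{11\eta}6\Big)\ge t(1-3\eta).\qquad∎$$

### A.2 One-Step Erasure

*Proof of Theorem 2.11.* Write $C=C(X)$. If $C=0$, take every $F_j$ to be the identity. Assume $C>0$.

The value of (12) is nonnegative, and the point $F_j=0$, $m=0$, $S=I$ is strictly feasible. By Slater's theorem, there are multipliers $2\lambda_ib_i$ and $\lambda_iM_i\succeq0$ for which the infimum of the Lagrangian equals this value. The infimum over $m$ and $S$ is finite, so

$$\sum_i\lambda_ib_i=0,\qquad\sum_i\lambda_iM_i=I,\qquad\text{and hence }M_i\preceq\Lambda I.$$

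Put $q_i(y)=y^{\mathsf T}(M_i-I)y+2b_i^{\mathsf T}y$ and $\|y\|_M^2=y^{\mathsf T}My$. The Lagrangian becomes

$$\mathbb E\big[\|F_Z(X)-X\|^2+q_Z(F_Z(X))\big]+t\,\mathbb E\Big\|\sum_jG_jF_j(X)\Big\|_{M_Z}^2.\tag{18}$$

Any choice of affine maps in (18) bounds the value of (12) from above. Let $r=t+2\Lambda$, and choose

$$F_i(x)=\operatorname*{argmin}_y\big\{q_i(y)+(r+1)\|y-x\|^2\big\}.$$

The displacement $v_i(x)=F_i(x)-x$ is affine, with linear part $U_i=-(M_i-I)(M_i+rI)^{-1}$. The bounds on $M_i$ give

$$\|U_i\|_{\mathrm{op}}\le\frac\Lambda r,\qquad\sum_j\lambda_jU_j^2\preceq\frac1{r^2}\Big(\sum_j\lambda_jM_j^2-I\Big)\preceq\frac\Lambda{r^2}I.\tag{19}$$

Let $Y$ be the QLEACE output of $X$, and put $\alpha=(\mathbb E\|v_Z(X)\|^2)^{1/2}$. Since $Y$ is guarded and $\sum_i\lambda_iq_i=0$, we have $\mathbb E\,q_Z(Y)=0$. Comparing the minimizer $F_Z(X)$ with $Y$ shows that the first term of (18) is at most $(r+1)C-r\alpha^2$.

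For the second term, $\sum_jG_jF_j=\sum_jG_jv_j$. By (2), that term is at most $t\sum_j\lambda_j\mathbb E\|v_j(X)\|_{M_Z}^2$. Split $v_j(X)=v_j(Y)+U_j(X-Y)$. Guardedness of $Y$, the identity $\sum_i\lambda_iM_i=I$, and (19) give

$$\sum_j\lambda_j\mathbb E\|v_j(Y)\|_{M_Z}^2=\mathbb E\|v_Z(Y)\|^2\le\Big(\alpha+\frac{\Lambda\sqrt C}r\Big)^2,\qquad\sum_j\lambda_j\mathbb E\|U_j(X-Y)\|_{M_Z}^2\le\frac{\Lambda^2C}{r^2}.$$

By the triangle inequality, (18) is at most

$$(r+1)C-r\alpha^2+t\Big(\alpha+\frac{2\Lambda\sqrt C}r\Big)^2.$$

Maximizing over $\alpha$ bounds this by

$$(r+1)C+\frac{rt}{r-t}\cdot\frac{4\Lambda^2C}{r^2}=\Big(r+1+\frac{2\Lambda t}r\Big)C<(t+1+4\Lambda)\,C.$$

The inequality is strict, so some feasible point meets the stated bound. ∎
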